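# Sharp Dimension Bounds for Singularities of Value Functions in Scalar Nonconvex Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much smoothness the value function of an infinite horizon dynamic program retains without convexity, stationarity or interiority, when the state ranges over a fixed compact interval and the costs are submodular. Let $S_s$ be the set where the pointwise Hölder exponent of the value function is at most $s$.

For deterministic discounted models with uniformly $C^r$ costs, $r\ge3$, and uniformly negative mixed derivatives, the supremum of the Hausdorff dimension of $S_s$ is exactly $\min\{s-1,s/r\}$ for $1<s\le r$. Uniformly $C^\infty$ costs of this kind thus yield Taylor expansions of all orders outside a set of dimension zero.

For stochastic models with $C^3$ costs on a countable event tree, we obtain the bound $\min\{1,s\max\{\sigma,1/3\}\}$, where $\sigma$ is the summability exponent of the costs over the tree. Examples show that it is sharp for $s\ge2$. With discount factor $\beta$ and i.i.d. shocks of probabilities $\pi_1,\dots,\pi_N$, the Hölder exponent exceeds two almost everywhere in all such models if and only if $\sum_i\sqrt{\beta\pi_i}<1$.

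## 1 Introduction

This paper aims at locating the limits of smoothness theorems for value functions in nonconvex and nonstationary dynamic programming (DP). Mordukhovich and Sagara [12] study such problems with summable costs and a general filtration. They replace interiority by viability conditions and state that smooth costs then yield a strictly differentiable value function [12, Corollary 3.1 and Theorem 4.2].

A conclusion of this kind has to allow exceptional states. Let every action in $[0,1]$ be feasible at every state, so that viability holds trivially, and take
$$u_0(x,y)=-(2x-1)(2y-1),\qquad u_t(x,y)=\beta^t(y-x)^2\quad(t\ge1).$$
The value function is $-|2x-1|$. The cited statements therefore need a further hypothesis, such as inner semicontinuity of the policy multifunction, which their proof uses implicitly. For the scalar models considered here, strict differentiability does hold outside a countable set. We ask how far this can be improved: how many derivatives exist, outside how small a set, and how does the answer depend on the filtration?

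Throughout, the feasible set is $[0,1]$ and the costs are submodular. Optimal actions may be nonunique and may lie on the boundary.

For deterministic discounted models with uniformly $C^r$ costs and uniformly negative mixed derivatives, we show that the value function has pointwise exponent at least $r$ almost everywhere. We also find the best bound on the dimension of each exceptional set.

Under uncertainty the picture changes. The summability assumption of [12] is an $\ell^1$ condition on the costs over the event tree, and the relevant quantity turns out to be the infimum $\sigma$ of the exponents $a$ for which their $C^3$ norms lie in $\ell^a$. For i.i.d. shocks with finitely many values and $\sigma\ge1/3$, the exponent guaranteed almost everywhere is exactly $\max\{2,1/\sigma\}$, even for $C^\infty$ costs. For $\sigma<1/3$ our bound is sharp for $C^3$ costs, and the exact answer for smoother costs remains open. After the costs are extended to compactly supported functions on $\mathbb R^2$, all our examples satisfy the summability, Lipschitz, regularity and viability assumptions of [12].

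In convex models with interior solutions, first and second derivatives of the value function were obtained in [3] and [14], respectively. Higher derivatives can fail to exist [2, 15], although Santos [15] shows that monotone policies in such models are generically smooth to high order. First-order results without convexity appear in [1, 13]. More recent work gives Hölder moduli for the value of a fixed policy [9] and dense kinks for switched systems [4]. We know of no earlier dimension estimate for higher-order singularities in nonconvex infinite horizon DP beyond those implied by semiconcavity.

Several ideas below have antecedents. DeVore and Lucier [7] proved high-order regularity of conservation laws in the presence of shocks by approximating with algebraic curves. Replacing long compositions by Taylor polynomials along an orbit comes from Yomdin [18]. Prescribing a policy through a quadratic penalty goes back to [5], and producing rough functions as discounted sums goes back to [17]. A linear dimension spectrum governed by a summability exponent also occurs for Lévy processes [11].

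Section 2 collects the preliminary facts. Section 3 proves the deterministic bound and constructs the examples showing its sharpness. Section 4 does the same for stochastic DP, and Section 5 lists open questions.

## 2 Preliminaries

The first subsection relates pointwise smoothness to polynomial approximation. The second records the standard consequences of submodularity.

### 2.1 Pointwise Exponents and Polynomial Approximation

Let $v\colon[0,1]\to\mathbb R$ be continuous. Its *pointwise exponent* $\alpha_v(x)$ is the supremum of those $s\ge0$ for which some polynomial $P$ satisfies $v(y)=P(y)+O(|y-x|^s)$ as $y\to x$. Put
$$S_s(v):=\{x\mid\alpha_v(x)\le s\},\qquad E_k(v,I):=\inf_{\deg P\le k}\ \sup_I|v-P|,\qquad I(x,\rho):=[x-\rho,x+\rho].$$
We write $\dim$ for Hausdorff dimension and $\|\cdot\|_{C^r}$ for the largest supremum norm of the partial derivatives of order at most $r$. Discarding the terms of $P$ of order greater than $k$ at $x$ gives
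$$E_k(v,I)=O(|I|^s)\ \text{ for intervals }I\ni x,\quad\text{if }s<\alpha_v(x)\text{ and }s\le k+1.\tag{2.1}$$
The next statement rests on Campanato's converse argument [6].

**Proposition 2.1 (covering criterion).** *Let $s'>s>0$, $b,c,C>0$ and $k\in\mathbb N$. Suppose that for all small $\rho$ the points $x\in[\rho,1-\rho]$ with $E_k(v,I(x,\rho))>C\rho^{s'}$ can be covered by $O(\rho^{-b})$ intervals of length $O(\rho^c)$. Then $\dim S_s(v)\le b/c$.*

*The hypothesis holds with $c=1$ if every disjoint family of these intervals $I(x,\rho)$ has $O(\rho^{-b})$ members.*

*Proof.* The points lying in infinitely many of the covers with $\rho=2^{-j}$ form a set of dimension at most $b/c$. Let $x\in(0,1)$ be any other point, and fix a noninteger $s''\in(s,s')$.

Let $\sum_{i\le k}a_{j,i}(y-x)^i$ be a best approximation to $v$ on $I(x,2^{-j})$. Equivalence of norms on polynomials gives $|a_{j+1,i}-a_{j,i}|=O(2^{-j(s''-i)})$. Hence $a_{j,i}=a_i+O(2^{-j(s''-i)})$, where $a_i:=\lim_ja_{j,i}$ for $i<s''$ and $a_i:=0$ for $i>s''$. The polynomial $\sum a_i(y-x)^i$ shows that $\alpha_v(x)\ge s''>s$.

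For the last assertion, double the intervals of a maximal disjoint family. ∎

We also use a standard fact of semialgebraic geometry.

**Proposition 2.2 (minima of semialgebraic functions).** *Fix $k\in\mathbb N$ and a semialgebraic family of functions $\mathbb R\to\mathbb R$. There is a constant $C$ such that, for any $n$ members, some set of at most $Cn^2$ points has the following property. On each complementary interval the minimum of the $n$ members equals a single member $g$, which is $C^{k+1}$ there with $|g^{(k+1)}|$ monotone.*

*Proof.* Remove the points near which a member $g$ is not $C^{k+2}$. Remove also the boundary points of the sets where $g^{(k+1)}$, $g^{(k+2)}$, or a difference of two members has a given sign. These are finite sets, and by the Tarski–Seidenberg theorem they depend semialgebraically on the parameters. Finite fibers of a semialgebraic set have uniformly bounded cardinality; see [8]. ∎

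### 2.2 Submodular Programs on Trees

Let $\mathcal T$ be a countable rooted tree. Denote the predecessor of a node $\nu$ by $\nu^-$, and give the root an additional predecessor $*$. Suppose that $u_\nu\in C^2([0,1]^2)$ satisfy $\partial_{xy}u_\nu\le0$ and $\sum_\nu\|u_\nu\|_{C^2}<\infty$. For $\xi\in[0,1]^{\mathcal T\cup\{*\}}$ put
$$F(\xi):=\sum_{\nu\in\mathcal T}u_\nu(\xi_{\nu^-},\xi_\nu),\qquad v(x):=\min\{F(\xi)\mid\xi_*=x\}.\tag{2.2}$$
The minimum exists by compactness in the product topology. The following facts are classical; the first is due to Topkis [16].

**Proposition 2.3 (monotonicity and semiconcavity).**

**(i)** *There are optimal programs $\xi(x)$ all of whose coordinates are nondecreasing in $x$.*

**(ii)** *The function $v$ is Lipschitz and is strictly differentiable outside a countable set. Moreover, $\alpha_v\ge2$ a.e., and $\dim S_s(v)\le s-1$ for $s\ge1$.*

*Proof.* We have $F(\xi\wedge\xi')+F(\xi\vee\xi')\le F(\xi)+F(\xi')$. Thus, if $\xi$ and $\xi'$ are optimal for $x\le x'$, then $\xi\wedge\xi'$ is optimal for $x$. The compact set of optimal programs for $x$ therefore has a least element $\xi(x)$, and $\xi(x)\le\xi(x')$.

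Only the cost at the root involves $x$. Hence $\bar v(x):=v(x)-Mx^2$ is concave and Lipschitz for large $M$, which gives all of (ii) except the dimension bound. Since $E_2(v,I)\le|I|\operatorname{osc}_I\bar v'$, a disjoint family contains $O(\rho^{1-s'})$ intervals of length $2\rho$ with $E_2(v,I)>\rho^{s'}$. Apply Proposition 2.1 and let $s'\downarrow s$. ∎

## 3 Deterministic Dynamic Programming

We first describe the model, then bound the dimension of its singular sets, and finally show that the bound cannot be lowered.

### 3.1 Description of the Deterministic Model

Fix $\beta\in(0,1)$ and consider
$$v(x):=\min\Big\{\sum_{t\ge0}\beta^tc_t(x_t,x_{t+1})\ \Big|\ x_0=x,\ x_t\in[0,1]\Big\}.\tag{3.1}$$

**Assumption 3.1.** For an integer $r\ge3$ and some $\tau>0$,
$$\sup_t\|c_t\|_{C^r([0,1]^2)}<\infty\qquad\text{and}\qquad\partial_{xy}c_t\le-\tau\ \text{ for all }t.$$

We then call (3.1) a *$C^r$ model*. A *$C^\infty$ model* satisfies the assumption for every $r$. These are instances of (2.2) in which the tree is a path.

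### 3.2 Dimension of the Singular Sets

**Theorem 3.1 (dimension bound in deterministic DP).** *Every $C^r$ model satisfies*
$$\dim S_s(v)\le\min\{s-1,\ s/r\}\quad\text{for all }s\ge1.$$

*Proof.* By Proposition 2.3 only the bound $s/r$ needs proof. Let $\delta$ be the reciprocal of a large integer, let $\varepsilon:=\delta^r$, and let $T$ be the least integer with $\beta^T\le\varepsilon$. Thus $T=O(\log(1/\delta))$. No constant below depends on $\delta$.

*Step 1: reduction to polynomial problems.* Divide $[0,1]$ into closed cells of length $\delta$. By Proposition 2.3(i), the initial states split into at most $(T+1)/\delta$ intervals, on each of which the optimal states at dates $0,\dots,T$ remain in fixed cells $\Delta_0,\dots,\Delta_T$. Fix one such interval $I$.

Let $p_t$ be the Taylor polynomial of $c_t$ of degree $r-1$ at the center of $\Delta_t\times\Delta_{t+1}$. Its coefficients are uniformly bounded. On that square, $|c_t-p_t|\le C\varepsilon$ and $\partial_{xy}p_t\le-\tau/2$. For $x\in\Delta_0$ put
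$$\tilde v(x):=\min\Big\{\sum_{t<T}\beta^tp_t(x_t,x_{t+1})\ \Big|\ x_0=x,\ x_t\in\Delta_t,\ x_T=\min\Delta_T\Big\}.\tag{3.2}$$
Truncating an optimal program for (3.1), and extending one for (3.2), shows that $|v-\tilde v|\le C\varepsilon$ on $I$.

*Step 2: parametrization of minimizers.* Classify the minimizers of (3.2), for all $x\in\Delta_0$, by the first date $n\ge1$ at which $x_n$ is an endpoint of $\Delta_n$, and by that endpoint $e$. There are at most $2T$ classes. Fix a nonempty class and a member $(\bar x_t)$. Each member satisfies
$$\partial_yp_{t-1}(x_{t-1},x_t)+\beta\,\partial_xp_t(x_t,x_{t+1})=0\qquad(0<t<n),$$
and its deviations $d_t:=x_t-\bar x_t$ obey $|d_t|\le\delta$ and $d_n=0$.

The equation has bounded degree and coefficients, and its derivative in $x_{t-1}$ has modulus at least $\tau/2$. The holomorphic implicit function theorem therefore gives
$$(d_{t-1},d_t)=G_t(d_t,d_{t+1}).$$
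Here $G_t$ fixes the origin, is real at real points, and is holomorphic and $L$-Lipschitz for the maximum norm on a bidisc of radius $R$. The constants $R\le1$ and $L\ge2$ depend only on the model.

Let $m$ be the largest integer with $L^m\le\delta^{-1/4}$. Then $T\le Bm$ for an integer $B$ independent of $\delta$. For small $\delta$, a composition of at most $m$ consecutive maps $G_t$ is holomorphic, $\delta^{-1/4}$-Lipschitz and bounded by $1$ on the bidisc of radius $\sqrt\delta$. Put $d:=2r+B$. By Cauchy's estimates, its Taylor polynomial of degree $d$ approximates it within $2(2\sqrt\delta)^d$ on the bidisc of radius $2\delta$.

Cut $G_t\circ\dots\circ G_{n-1}$ into at most $B$ such compositions, replace each by its Taylor polynomial, and start from $(d_{n-1},0)$. The true orbit stays in the bidisc of radius $\delta$. As long as the accumulated error $e_j$ is at most $\delta$, we have
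$$e_{j+1}\le\delta^{-1/4}e_j+2(2\sqrt\delta)^d.$$
By induction, all errors are at most $C\delta^{r+B/4}\le\varepsilon$.

We obtain real polynomials $X_0,\dots,X_n$ of degree at most $d^B$, with $X_{n-1}(\theta)=\bar x_{n-1}+\theta$ and $X_n\equiv e$, such that every member of the class satisfies
$$|x_t-X_t(d_{n-1})|\le\varepsilon\qquad(0\le t\le n).\tag{3.3}$$
The degree is independent of the horizon $T$. No bound on the coefficients will be needed.

*Step 3: a semialgebraic approximation.* Let $\kappa$ be the optimal remaining cost in (3.2) from state $e$ at date $n$, and put
$$Y(\theta):=\kappa+\sum_{t<n}\beta^tp_t\big(X_t(\theta),X_{t+1}(\theta)\big).$$
The set of $\theta$ with $\operatorname{dist}(X_t(\theta),\Delta_t)\le\varepsilon$ for all $t<n$ is a union of $O(T)$ compact intervals. For each such interval $\Theta$ define
$$g(x):=\min_{\theta\in\Theta}\big\{Y(\theta)+\Lambda|x-X_0(\theta)|\big\},$$
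where $\Lambda$ is a common Lipschitz constant of the $p_t$ on $[-1,2]^2$.

Given $x\in\Delta_0$ and $\theta\in\Theta$, start at $x$, follow the projections of $X_t(\theta)$ onto $\Delta_t$ until date $n$, and then continue optimally. This shows that $\tilde v\le g+C\varepsilon$ on $\Delta_0$. Conversely, by (3.3), for each $x\in\Delta_0$ one of the functions $g$, from some class, satisfies $g(x)\le\tilde v(x)+C\varepsilon$.

Hence $v$ is within $C\varepsilon$ on $I$ of a minimum of $O(T^2)$ functions $g$. They are $\Lambda$-Lipschitz and belong to one semialgebraic family, parametrized by the endpoints of $\Theta$ and the coefficients of $X_0$ and $Y$.

Fix $k$, apply Proposition 2.2, and collect the resulting points together with the endpoints of all the intervals $I$. This gives a set $Z$ of at most $C_kT^5/\delta$ points. On each component of $[0,1]\setminus Z$ we have $|v-g|\le C\varepsilon$ for a $\Lambda$-Lipschitz function $g\in C^{k+1}$ with $|g^{(k+1)}|$ monotone.

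*Step 4: the covering.* Suppose that $I(y,h)$ lies in such a component. On one half of this interval, $|g^{(k+1)}|\ge|g^{(k+1)}(y)|$. A finite difference of order $k+1$ on that half gives $|g^{(k+1)}(y)|\le C_kh^{-k-1}$. Consequently,
$$E_k(v,I(x,\rho))\le C\delta^r+C_k(\rho/h)^{k+1}\quad\text{if }\rho\le h\text{ and }\operatorname{dist}(x,Z)>2h.$$

Given $s'>s$ and $\eta\in(0,1)$, take $k\ge s'/\eta$, $h:=\rho^{1-\eta}$ and $\delta:=1/\lceil\rho^{-s'/r}\rceil$. The right-hand side is $O(\rho^{s'})$. The excluded points are covered by $O(\rho^{-s'/r-\eta})$ intervals of length $4\rho^{1-\eta}$. Apply Proposition 2.1, and let $\eta\downarrow0$ and $s'\downarrow s$. ∎

Taking countable unions of the sets $S_s(v)$ yields the following.

**Corollary 3.1 (smoothness at typical states).** *In a $C^r$ model, $\alpha_v\ge r$ a.e. In a $C^\infty$ model, $\alpha_v=\infty$ outside a set of Hausdorff dimension zero.*

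### 3.3 Sharpness of the Bound

The examples use long stretches of dates during which the influence of the initial state is damped. At the end of such a stretch, a cost of bounded $C^r$ norm suffices to impose a very irregular policy.

**Theorem 3.2 (extremal deterministic models).** *Let $\beta\in(0,1)$.*

**(i)** *If $r\ge3$, $1<s\le r$ and $0<D<\min\{s-1,s/r\}$, then some $C^r$ model satisfies $\dim S_s(v)\ge D$.*

**(ii)** *Some $C^\infty$ model satisfies $\alpha_v=1$ on a dense $G_\delta$ subset of $[1/3,2/3]$.*

*Proof. Step 1: blocks of dates.* Fix $\lambda\in(0,1/2]$. By the Cauchy–Schwarz inequality,
$$\min_{x_0=x,\ x_m=z}\ \sum_{t<m}\frac{\beta^t}2(x_{t+1}-\lambda x_t)^2=\frac{\beta^{m-1}\kappa}{2}(z-\lambda^mx)^2,\qquad\kappa:=\Big(\sum_{i<m}(\beta\lambda^2)^i\Big)^{-1}\in[\tfrac34,1].$$
The minimizer solves $(1+\beta\lambda^2)x_t=\lambda x_{t-1}+\beta\lambda x_{t+1}$. Since $\lambda+\beta\lambda<1+\beta\lambda^2$, the maximum principle keeps it in $[0,1]$ whenever $x,z\in[0,1]$.

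On a block of $m$ dates beginning at $t_0$, use the costs $\frac12(y-\lambda x)^2$ with two changes. Subtract $\frac12\beta^{m-1}\kappa\lambda^{2m}x^2$ from the first cost, and add $\kappa(\lambda^m\Psi(y)-y^2/2)$ to the last, where $\Psi\in C^\infty([0,1])$. The least cost of crossing the block from $x$ to $z$ is then
$$J\big(\Psi(z)-xz\big),\qquad J:=\beta^{t_0+m-1}\kappa\lambda^m.\tag{3.4}$$
All these costs have mixed derivative $-\lambda$ and $C^r$ norm at most $C+\lambda^m\|\Psi\|_{C^r}$.

We concatenate blocks with data $(J_j,\Psi_j)$, $j\ge1$. Put $H_0(x,q):=-qx$ and
$$H_{j+1}(x,q):=\min_{0\le z\le1}\big\{H_j(x,J_{j+1}z)+J_{j+1}\Psi_{j+1}(z)-qz\big\}.\tag{3.5}$$
Thus $H_j(x,q)$ is the value of the first $j$ blocks when the final state $z$ incurs the additional cost $-qz$. It is $1$-Lipschitz in $q$, and $V_j:=H_j(\cdot,0)$ converges uniformly to $v$.

*Step 2: prescribing the policy.* Let $U_j:=[\frac13-\frac1{j+4},\frac23+\frac1{j+4}]$. We maintain the following property, which holds for $j=0$: for some $q_j\in(0,1]$, the function $H_j$ is $C^\infty$ with $\partial_{xq}H_j<0$ near $U_j\times[0,q_j]$.

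Let $\chi$ be a $C^\infty$ map of $[0,1]$ onto $U_j$ with $\chi'>0$, and let $J=J_{j+1}\le q_j$. Define
$$\Psi_{j+1}(z):=-\int_0^z\partial_qH_j(\chi(\zeta),J\zeta)\,d\zeta.$$
For $q=0$, the derivative in $z$ of the expression in (3.5) is
$$J\big[\partial_qH_j(x,Jz)-\partial_qH_j(\chi(z),Jz)\big],$$
which has the sign of $\chi(z)-x$. For $x\in\operatorname{int}U_j$ the unique minimizer is therefore $\phi(x):=\chi^{-1}(x)$. It is interior, and the second derivative there is $-J\chi'\partial_{xq}H_j>0$.

By compactness and the implicit function theorem, $H_{j+1}$ is smooth near $U_{j+1}\times\{0\}$, with $\partial_{xq}H_{j+1}(x,0)=-\phi'(x)<0$. So the property persists, and
$$V_{j+1}'(x)=\partial_xH_j\big(x,J\phi(x)\big)\quad\text{on }\operatorname{int}U_j.\tag{3.6}$$
Since $|\chi|\le1$, interpolation gives $\|\chi^{(i)}\|_\infty\le C\|\chi\|_{C^{r-1}}^{i/(r-1)}$ for $i\le r-1$. The chain rule then yields
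$$\|\Psi_{j+1}\|_{C^r}\le C_{j,r}\big(1+\|\chi\|_{C^{r-1}}\big)\quad\text{uniformly in }J\le q_j.\tag{3.7}$$

Also $|\Psi_{j+1}|\le1$, so $|V_{j+1}-V_j|\le2J_{j+1}$. Each stage $i\ge1$ will supply a tolerance $\varepsilon_i>0$. We require $J_{j+1}\le2^{-j-2}\varepsilon_i$ for $1\le i\le j$, which ensures
$$|v-V_i|\le\varepsilon_i.\tag{3.8}$$

*Step 3: proof of (i).* Put $b:=\max\{0,D(r-1)-1\}$, so that $1+D+b=\max\{1+D,Dr\}<s$. Choose $\lambda$ so small that $\epsilon:=\log\beta/\log\lambda$ satisfies
$$1+D+b+\epsilon b<s.\tag{3.9}$$
Let $K$ be the central Cantor set in $[1/3,2/3]$ with ratio $2^{-1/D}$; it has dimension $D$. Fix a strictly increasing $C^\infty$ bijection $\vartheta$ of $[0,1]$ whose derivatives of all positive orders vanish at both endpoints.

Suppose that $j$ blocks have been built, and let $n$ be large. Constants may now depend on those blocks but not on $n$. The $2^n$ intervals of generation $n$ of $K$ have length $\rho:=2^{-n/D}/3$. Their endpoints cut $U_j$ into pieces $I$ with
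$$|I|\ge c\rho,\qquad L_n:=\sum_I|I|^D\asymp n.$$

Divide $[0,1]$ into consecutive intervals of lengths $|I|^D/L_n$. Map each onto the corresponding piece by an affinely rescaled copy of $\vartheta$. This defines a smooth increasing bijection $\chi_0$ with $\|\chi_0\|_{C^{r-1}}\le Cn^{r-1}\rho^{-b}$.

Put $\ell:=\rho^D/L_n$ and $\chi:=(1-\eta)\chi_0+\eta\chi_1$, where $\chi_1$ is the increasing affine map onto $U_j$. Choose $\eta>0$ so small that $|\phi-\chi_0^{-1}|\le\ell/n$.

By (3.7), $\|\Psi_{j+1}\|_{C^r}\le A:=Cn^{r-1}\rho^{-b}$. Let the new block have the least length $m$ with $\lambda^mA\le1$. Its costs then have $C^r$ norms bounded independently of $j$. By (3.4), $J\asymp A^{-1-\epsilon}\to0$ as $n\to\infty$, so the restrictions on $J$ in Step 2 hold for large $n$.

Let $I=[x_I,x_I+\rho]$ be an interval of generation $n$. Put $z_I:=\chi_0^{-1}(x_I)$ and $h_I:=\partial_{xq}H_j(x_I,0)$, so that $|h_I|\ge c$. Uniformly in $I$ and $y\in[0,1]$,
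$$\phi(x_I+\rho y)=z_I+\ell\big(\vartheta^{-1}(y)+o(1)\big).$$
Substituting this into (3.6) and integrating gives
$$V_{j+1}(x_I+\rho y)=H_j(x_I+\rho y,Jz_I)+\mathrm{const}+J\ell\rho\Big(h_I\int_0^y\vartheta^{-1}+o(1)\Big).$$
The function $\vartheta^{-1}$ is not a polynomial, because its slope at $0$ is infinite. For large $n$ it follows from (3.9) and $s\le r$ that
$$E_r(V_{j+1},I)\ge cJ\ell\rho-C\rho^{r+1}\ge cn^{-C}\rho^{1+D+b+\epsilon b}-C\rho^{r+1}\ge2\rho^s.$$

Fix such an $n>j$ and set $\varepsilon_{j+1}:=\rho^s$. By (3.8), every point of $K$ lies in arbitrarily short intervals $I$ with $E_r(v,I)\ge|I|^s$. Hence $K\subset S_s(v)$ by (2.1).

*Step 4: proof of (ii).* Take $\lambda=1/2$ and a dense sequence $(y_j)$ in $[1/3,2/3]$. At stage $j+1$, let $\chi_0$ be a smooth nondecreasing map of $[0,1]$ onto $U_j$ that equals $y:=y_{j+1}$ on $[1/3,2/3]$. Again put $\chi:=(1-\eta)\chi_0+\eta\chi_1$. By (3.7), we can fix $m$ so large that $J$ meets the restrictions of Step 2 and $\lambda^m\|\Psi_{j+1}\|_{C^{j+3}}\le1$ for all $\eta\in(0,1)$. This produces a $C^\infty$ model.

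We have $\phi\le1/3$ to the left of $y-\eta$ and $\phi\ge2/3$ to the right of $y+\eta$. With $\eta=\rho/2$, formula (3.6) gives
$$4E_1(V_{j+1},I(y,\rho))\ge2V_{j+1}(y)-V_{j+1}(y-\rho)-V_{j+1}(y+\rho)\ge cJ\rho-C\rho^2.$$
Choose $\rho=\rho_{j+1}<1/(j+5)$ so small that the right-hand side is at least $8\varepsilon_{j+1}$, where $\varepsilon_{j+1}:=\rho^{1+1/(j+1)}$.

By (3.8), $E_1(v,I(y_j,\rho_j))\ge\rho_j^{1+1/j}$ for all $j$. By (2.1) and Lipschitz continuity, $\alpha_v=1$ at every point interior to infinitely many of these intervals. Such points form a dense $G_\delta$ subset of $[1/3,2/3]$. ∎

## 4 Stochastic Dynamic Programming

We now allow the costs to depend on an arbitrary, possibly nonstationary, flow of discrete information. After describing the model, we prove a dimension bound and construct models that attain it.

### 4.1 Description of the Stochastic Model

Let $\{\Sigma_t\}$ be a filtration on $(\Omega,\Sigma,\mu)$. Assume that, up to null sets, $\Sigma_0$ is trivial and each $\Sigma_t$ is generated by a countable partition. With the timing of [12], put
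$$v(x):=\min\sum_{t\ge0}\int_\Omega\varphi_t\big(f_t(\omega),f_{t+1}(\omega),\omega\big)\,d\mu.\tag{4.1}$$
Here $f_0=x$, and both $f_{t+1}\colon\Omega\to[0,1]$ and $\varphi_t(x,y,\cdot)$ are $\Sigma_t$-measurable. The programs are bounded, so the choice of the space $L^p$ plays no role.

The pairs $\nu=(t,A)$, with $A$ an atom of $\Sigma_t$, form the *event tree*. Let $\xi_\nu$ be the value of $f_{t+1}$ on $A$, and let $u_\nu:=\mu(A)\varphi_t(\cdot,\cdot,\omega)$ for $\omega\in A$. Then (4.1) takes the form (2.2).

**Assumption 4.1.** Each $u_\nu$ is $C^3$ with $\partial_{xy}u_\nu\le0$, and the weights $w_\nu:=\|u_\nu\|_{C^3}$ are summable.

The *summability exponent* of the model is
$$\sigma:=\inf\Big\{a>0\ \Big|\ \sum_\nu w_\nu^a<\infty\Big\}\in[0,1].$$

### 4.2 Dimension of the Singular Sets

The next result requires neither geometric discounting nor strict negativity of the mixed derivatives.

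**Theorem 4.1 (dimension bound in stochastic DP).** *There is an absolute constant $C$ such that, under Assumption 4.1, every disjoint family $\mathcal I$ of closed subintervals of $[0,1]$ satisfies*
$$\sum_{I\in\mathcal I}E_2(v,I)^a\le C\sum_\nu w_\nu^a\qquad\text{for }1/3\le a\le1.\tag{4.2}$$
*Consequently, $\dim S_s(v)\le\min\{s-1,\ s\max\{\sigma,1/3\}\}$ for all $s\ge1$.*

*Proof.* Let $I=[x^0,x^1]$ and $x=(1-\theta)x^0+\theta x^1$ with $\theta\in[0,1]$. Denote by $\xi^0\le\xi\le\xi^1$ the monotone optimal programs from $x^0$, $x$ and $x^1$. Put
$$\xi^\theta:=(1-\theta)\xi^0+\theta\xi^1,\qquad\zeta:=\xi-\xi^\theta,\qquad d_\nu(I):=(\xi^1_\nu-\xi^0_\nu)+(\xi^1_{\nu^-}-\xi^0_{\nu^-}).$$
Then $\zeta_*=0$. Monotonicity gives $\sum_{I\in\mathcal I}d_\nu(I)\le2$ for each $\nu$.

Every quadratic polynomial $Q$ satisfies
$$Q(\xi)=Q(\xi^\theta)+\tfrac12\big[Q'(\xi)+(1-\theta)Q'(\xi^0)+\theta Q'(\xi^1)\big]\zeta.$$
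Apply this to the second-order Taylor polynomial $Q_\nu$ of $u_\nu$ at $(\xi^0_{\nu^-},\xi^0_\nu)$. Replace $Q_\nu$ by $u_\nu$ on the left and inside the bracket, at an error of $O(w_\nu d_\nu(I)^3)$. Summing over $\nu$, we obtain
$$v(x)=\sum_\nu Q_\nu(\xi^\theta)+\frac12\sum_\nu\big[\partial_\nu F(\xi)+(1-\theta)\partial_\nu F(\xi^0)+\theta\,\partial_\nu F(\xi^1)\big]\zeta_\nu+O\Big(\sum_\nu w_\nu d_\nu(I)^3\Big).$$
All series converge absolutely, and the first is a quadratic polynomial in $x$.

The term with index $\nu$ in the second sum vanishes if $\xi^0_\nu=\xi^1_\nu$, because then $\zeta_\nu=0$. By optimality it also vanishes if $0<\xi^0_\nu\le\xi^1_\nu<1$. In the remaining cases, $\xi^0_\nu=0<\xi^1_\nu$ or $\xi^0_\nu<1=\xi^1_\nu$, and we say that $\nu$ *switches* on $I$. Each node switches on at most two members of $\mathcal I$.

Since $|\partial_\nu F|\le w_\nu+\sum_{\nu'^-=\nu}w_{\nu'}$ and $a\le1$, we get
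$$E_2(v,I)^a\le C\sum_\nu w_\nu^a\,d_\nu(I)^{3a}+\sum_{\nu\text{ switches on }I}\Big(w_\nu^a+\sum_{\nu'^-=\nu}w_{\nu'}^a\Big).$$
As $1\le3a\le3$, we have $d_\nu(I)^{3a}\le4d_\nu(I)$. Summation over $I$ proves (4.2).

If $\sum w_\nu^a<\infty$, a disjoint family thus contains $O(\rho^{-as'})$ intervals with $E_2(v,I)>\rho^{s'}$. Propositions 2.1 and 2.3 give the dimension bound. ∎

### 4.3 Sharpness for Independent Shocks

Let $\omega_1,\omega_2,\dots$ be i.i.d. with values in $\{1,\dots,N\}$, $N\ge2$, and probabilities $\pi_i>0$. Let $\Sigma_t$ be generated by $\omega_1,\dots,\omega_t$. We consider costs $\varphi_t=\beta^tc_t$ with $\partial_{xy}c_t\le0$ and $\sup_{t,\omega}\|c_t(\cdot,\cdot,\omega)\|_{C^3}<\infty$. Their summability exponent is at most the number $\sigma_0\in(0,1)$ determined by
$$\sum_{i=1}^N(\beta\pi_i)^{\sigma_0}=1.$$

**Theorem 4.2 (extremal stochastic models).** *For every $\beta$, $\pi$ and $s\ge2$, there are costs $c_t$, uniformly bounded in every $C^r$ and with uniformly negative mixed derivatives, such that*
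$$\dim S_s(v)\ge\min\{1,s\sigma_0\}.$$
*If $s\sigma_0\ge1$, they can be chosen so that $S_s(v)$ has positive Lebesgue measure.*

*Proof.* Put $D:=\min\{1,s\sigma_0\}$ and $\gamma_i:=(\beta\pi_i)^{\sigma_0/D}$. Then
$$\sum_i\gamma_i^D=1,\qquad\gamma_i^s\le\beta\pi_i.$$
Let $U:=[1/4,3/4]$. Choose closed intervals $U_i\subset U$ of lengths $\gamma_i|U|$, a point $y^*$ and a number $b>0$ as follows.

- If $D<1$, the $U_i$ are disjoint and $I(y^*,b)\subset U\setminus\bigcup_iU_i$.
- If $D=1$, the $U_i$ tile $U$, with $y^*=1/2$ and $b=1/16$.

Let $g_i$ be a $C^\infty$ diffeomorphism of $[0,1]$ that maps $U_i$ affinely onto $U$ and satisfies $0<g_i'\le1/\gamma_i$. It exists because the average slope required on either side of $U_i$ is at most $1$. Take a smooth $\psi\ge0$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Define $c_0(x,y):=(y-x)^2$ and
$$c_t(x,y,\omega):=\big(y-g_{\omega_t}(x)\big)^2+e^{-\sqrt t}\,\psi\big(t^2(y-y^*)/b\big)\qquad(t\ge1).$$
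These costs are nonnegative and have the stated uniform properties.

For a word $\mathbf i=i_1\dots i_n$, write
$$g_{\mathbf i}:=g_{i_n}\circ\dots\circ g_{i_1},\qquad\gamma_{\mathbf i}:=\prod_l\gamma_{i_l},\qquad m_{\mathbf i}:=\prod_l\beta\pi_{i_l}\ge\gamma_{\mathbf i}^s.$$
The interval $U_{\mathbf i}:=g_{\mathbf i}^{-1}(U)$ has length $\gamma_{\mathbf i}|U|$. The self-similar set $K:=\bigcap_n\bigcup_{|\mathbf i|=n}U_{\mathbf i}$ has dimension $D$ by the Moran–Hutchinson formula [10]. Put
$$Z:=K\setminus\bigcup_{n\ge1}\ \bigcup_{|\mathbf i|=n}g_{\mathbf i}^{-1}\big((y^*-b/n^2,\ y^*+b/n^2)\big).$$
If $D<1$, the removed intervals miss $K$, so $Z=K$. If $D=1$, then $K=U$ and the removed set has measure at most $2b\sum n^{-2}<1/4$, so $Z$ has positive measure.

Starting from $x\in Z$, the program $f_1=x$, $f_{t+1}=g_{\omega_t}(f_t)$ costs nothing. Hence $v=0$ on $Z$.

We next bound $v$ from below at $x_{\mathbf i}:=g_{\mathbf i}^{-1}(y^*)\in U_{\mathbf i}$. Take any program from this point, and let $x_0,\dots,x_{n+1}$ be its states along the history $\mathbf i$. Put $e_0:=x_1-x_0$ and $e_t:=x_{t+1}-g_{i_t}(x_t)$. Writing $\mathbf i|t$ for the first $t$ letters of $\mathbf i$, the bounds on $g_i'$ give
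$$|x_{n+1}-y^*|\le\sum_{t=0}^n|e_t|\,\gamma_{\mathbf i|t}/\gamma_{\mathbf i}.$$

If the left side is at most $b/(2n^2)$, the program costs at least $m_{\mathbf i}e^{-\sqrt n}$. Otherwise, for some $t\le n$, it costs at least
$$m_{\mathbf i|t}\,e_t^2\ \ge\ cn^{-6}\gamma_{\mathbf i|t}^s\big(\gamma_{\mathbf i}/\gamma_{\mathbf i|t}\big)^2\ \ge\ cn^{-6}\gamma_{\mathbf i}^s,$$
where the last step uses $s\ge2$. Thus
$$v(x_{\mathbf i})\ge ce^{-\sqrt n}\gamma_{\mathbf i}^s.\tag{4.3}$$

Let $x$ be a nonisolated point of $Z$, and suppose that $v(y)=P(y)+O(|y-x|^{s'})$ for a polynomial $P$ and some $s'>s$. Since $v$ vanishes along a sequence of distinct points tending to $x$, the polynomial $P$ vanishes at $x$ to order at least $s'$. Therefore $v(x_{\mathbf i})=O(\gamma_{\mathbf i}^{s'})$ for words with $x\in U_{\mathbf i}$. This contradicts (4.3), because $\gamma_{\mathbf i}$ decays exponentially in $n$. So $S_s(v)$ contains all but countably many points of $Z$. ∎

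In particular, Corollary 3.1 fails for $C^\infty$ costs under every nondegenerate shock distribution of this type. Combining the preceding theorems gives the exact statements below.

**Corollary 4.1 (discounting versus information).** *Fix $\beta$ and $\pi$, and consider all models of this subsection.*

**(i)** *For $s\ge2$, the supremum of $\dim S_s(v)$ equals $\min\{1,\ s\max\{\sigma_0,1/3\}\}$.*

**(ii)** *If $\sigma_0\ge1/3$, the largest $s$ such that $\alpha_v\ge s$ a.e. in every model is $\max\{2,1/\sigma_0\}$.*

**(iii)** *Every model satisfies $\alpha_v>2$ a.e. if and only if $\sum_i\sqrt{\beta\pi_i}<1$.*

*Assertions (ii) and (iii), and assertion (i) when $\sigma_0\ge1/3$, remain true for the subclass of costs that are uniformly bounded in every $C^r$ and have uniformly negative mixed derivatives.*

*Proof.* The upper bounds on dimension and the lower bounds on $\alpha_v$ follow from Theorem 4.1 and Proposition 2.3. Theorem 4.2 gives the converse in (i) for $\sigma_0\ge1/3$. Applied with $s=\max\{2,1/\sigma_0\}$, it gives the converses in (ii) and (iii), since the inequality in (iii) means $\sigma_0<1/2$.

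For (i) with $\sigma_0<1/3$, use costs that ignore the shocks. Apply Theorem 3.2(i) with $r=3$ and with $\min\{s,3\}$ in place of $s$. ∎

For one fair coin toss per period, the threshold in (iii) is $\beta=1/2$.

## 5 Concluding Remarks

Three questions are left open.

- When $\sigma_0<1/3$ and the costs are uniformly $C^\infty$, we have shown only that the supremum of $\dim S_s(v)$ lies between $\min\{1,s\sigma_0\}$ and $\min\{1,s/3\}$ for $s\ge2$. The parametrization in Theorem 3.1 solves the Euler equation backward along a single path, and we have no substitute for it on a branching tree.

- When $\sigma_0>1/3$, we do not know whether the bound of Theorem 4.1 is sharp throughout $1<s<2$. The estimate (4.3) uses $s\ge2$.

- Both upper bounds rely on the order of a scalar state and on a fixed feasible interval. It would be useful to know which state-dependent constraints satisfying the viability conditions of [12] preserve them.
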